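# A Multirate Method for Economizing on Optimality Proofs in Lagrangian Decomposition

Claude

*Autonomous unpublished manuscript*

Research Report, January 2027

## Abstract

This paper studies how often each of $m\ge2$ Lagrangian subproblems must be solved to proven optimality in order to compute a dual bound. Subproblems are called one at a time with an objective cutoff. A call either finds a solution that beats the cutoff or proves that none exists, and only the proofs are charged. Suppose that the component functions are $L$-Lipschitz, that the multipliers lie in a ball of radius $R$, and that the dimension is unrestricted. The best accuracy that a deterministic method can guarantee with proof budgets $S_1\le\dots\le S_m$ is then within absolute constants of $LR\,(\sum_{i<j}1/(S_iS_j))^{1/2}$, provided that $S_1\ge6\ln S_2$. If a proof for subproblem $i$ takes time $\tau_i$, the least total proof time for small accuracy $\varepsilon$ is of order $(LR/\varepsilon)\sum_{i<j}\sqrt{\tau_i\tau_j}$. The upper bounds come from a splitting method that visits each subproblem at its own rate and may abandon its last call. The lower bounds come from a Poincaré-type inequality on the time axis of the computation.

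## 1 Introduction

### 1.1 Motivation

We begin with the problem

$$\max\Big\{\sum_{i=1}^m c^i(p^i)\ :\ p^i\in P^i\ \ (i=1,\dots,m),\ \ \sum_{i=1}^m g^i(p^i)\in K\Big\}.\tag{1}$$

Here $m\ge2$, $K\subseteq\mathbb R^n$ is a closed convex cone, the sets $P^i$ are nonempty and compact but possibly discrete, and $c^i,g^i$ are continuous. Every $x$ in the polar cone $K^*$ gives the upper bound

$$f(x):=\sum_{i=1}^m f^i(x),\qquad f^i(x):=\max_{p\in P^i}\ c^i(p)-\langle x,g^i(p)\rangle.\tag{2}$$

We assume known bounds $L_i>0$ with $\|g^i(p)\|\le L_i$ on $P^i$, so that $f^i$ is $L_i$-Lipschitz. Given $R>0$, we put

$$X:=\{x\in K^*:\|x\|\le R\},\qquad f^*:=\min_X f.$$

This is the optimal dual value whenever some dual solution has norm at most $R$.

De Oliveira and Eckstein [6] designed a bundle method for (2) when each evaluation of $f^i$ is a lengthy integer programming run. Their method chooses a tolerance for each subproblem, and it drops a trial point once the subproblems seen so far push its estimate above a target. They leave open which subproblems to call, naming speed and likely effect on the objective as possible criteria.

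In an integer programming run, finding an improving solution is often much cheaper than proving that there is none. We separate these two tasks by giving each subproblem a *cutoff oracle*:

$$(x,\gamma)\longrightarrow\boxed{\text{Oracle }i}\longrightarrow\begin{cases}\text{success: some }p\in P^i\text{ with }c^i(p)-\langle x,g^i(p)\rangle>\gamma,\\ \text{proof: the verdict }f^i(x)\le\gamma,\text{ with an optimal }p.\end{cases}\tag{3}$$

A solution $p$ is reported through the pair $(c^i(p),g^i(p))$, and a success may beat the cutoff by arbitrarily little. Our question is the following. *If successes are free, how many proofs does each subproblem need, and can proofs for one subproblem be traded for proofs for another?*

By a *method* we mean a deterministic procedure that knows $K$, $R$ and the $L_i$, and learns about the subproblems only through (3). For all valid replies, it must stop after finitely many calls and return $\hat x\in X$ and a number $U\ge f(\hat x)$. Its *error* is $U-f^*$.

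### 1.2 Algorithm features and related literature

Oracles that become accurate only when a target is met appear in Kiwiel [10] and in de Oliveira and Sagastizábal [7]. Partial evaluation of a sum is used in [9, 6], and van Ackooij and Frangioni [15] use Lipschitz upper models to avoid complete evaluations. If every call is a plain exact solve, subproblem $i$ needs order $(L_iR/\varepsilon)^2$ solves in high dimension [12]. Suitably tuned bundle methods attain this dependence on $\varepsilon$ [8].

Our inner loop follows the lazy conditional gradient idea of Braun, Pokutta and Zink [3]. For smooth minimization over one polytope, they show that logarithmically many negative answers suffice. Boland et al. [2] use conditional gradient steps inside progressive hedging.

Our outer loop is a version of Peaceman–Rachford splitting [11], whose ergodic rate is known in the synchronous case [5]. Its energy argument is borrowed from the scattering, or wave-variable, treatment of delays in control [1, 13]. Splitting methods that activate blocks at different times appear in [4]. Zhang and Jaillet [17] obtain complexity bounds governed by an average of the block update periods, which is close in spirit to our Theorem 3.2.

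The closest lower bound is that of Woodworth and Srebro [16]. For $m$ components that are each $L$-Lipschitz, they show that deterministic methods need $\Theta(m^2LR/\varepsilon)$ proximal calls in total. We use their device of assigning hidden directions to components according to the calls made so far. Their bound charges every call, and charges all components equally. To our knowledge, the attainable vectors of counts have not been described before.

### 1.3 Contributions

- For any budgets $S_i\ge1$ and any $\theta\in(0,1]$, a multirate method attains error $(1+\theta)R\sum_iL_i/S_i$ with $S_i$ proofs for subproblem $i$ (Theorem 3.2).
- When all $L_i$ equal $L$, calling one subproblem last and abandoning that call reduces the number of proofs it needs (Theorem 3.4).
- We prove high-dimensional lower bounds for all deterministic methods, with no limit on the number of successes (Theorem 4.4).
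- When all $L_i$ equal $L$, these results give the two formulas in the abstract, under the conditions stated there and with constants independent of $m$ (Theorems 5.1 and 5.2). For $m=2$, the requirement is that the *product* $S_1S_2$ be of order $(LR/\varepsilon)^2$, as long as the smaller budget is at least logarithmic in the larger.

For unequal $L_i$, we obtain the order $(R/\varepsilon)(\sum_i\sqrt{\tau_iL_i})^2$ for the least proof time as $\varepsilon\downarrow0$, under a condition given in Theorem 5.2(a).

## 2 Preliminary results

Norms of vectors are Euclidean, and norms of functions of a real variable are $L^2$ norms. We will use the following estimate several times.

**Lemma 2.1.** *Let $a_1\ge\dots\ge a_m>0$ and $\alpha=\sum_{i\ge2}a_i$. Then*
$$\max\{a_1\alpha,\ \tfrac12\alpha(\alpha+a_1)\}\le\sum_{i<j}a_ia_j\le\alpha(\alpha+a_1).$$

*Proof.* The sum equals $a_1\alpha+\frac12(\alpha^2-\sum_{i\ge2}a_i^2)$, and $\sum_{i\ge2}a_i^2\le\min\{a_1\alpha,\alpha^2\}$. □

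### 2.1 Disaggregate models and lazy proximal steps

As in [6], we keep a separate model $\check f^i\le f^i$ for each subproblem. It is the maximum of the affine functions $c^i(p)-\langle\cdot,g^i(p)\rangle$ over the solutions $p$ found so far. One call with $\gamma=-\infty$ initializes it. The following routine computes an approximate proximal point with exactly one proof.

> **Algorithm 1** Lazy proximal step
>
> **Input:** an index $i$, a center $z$, a weight $b>0$ and a tolerance $\delta>0$.
>
> 1. Set $y\leftarrow\arg\min_{u\in X}\{\check f^i(u)+\frac b2\|u-z\|^2\}$ and $\varphi\leftarrow\check f^i(y)$.
> 2. Call oracle $i$ at $y$ with cutoff $\varphi+\delta$.
> 3. After a success, update $\check f^i$ and go to line 1. After a proof, return $(y,\varphi)$.

Only the verdict of the proof is used. It says that the best known solution is $\delta$-optimal at $y$, which is the guarantee that [6] asks of its oracle.

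**Lemma 2.2.** *After every execution of line 1,*
$$\varphi-f^i(u)\le b\langle z-y,y-u\rangle\qquad\forall u\in X.\tag{4}$$
*The returned pair also satisfies*
$$f^i(y)\le\varphi+\delta.\tag{5}$$
*If $f^i-\check f^i\le G$ on $X$ at the start, the number of successes is at most $G/\min\{\delta/2,\ b\delta^2/(32L_i^2)\}$.*

*Proof.* By optimality, there is $s\in\partial\check f^i(y)$ such that $\langle s+b(y-z),u-y\rangle\ge0$ for all $u\in X$, and $\|s\|\le L_i$. The affine function $a(u):=\varphi+\langle s,u-y\rangle$ lies below $f^i$, which gives (4). Inequality (5) is the verdict of the proof.

Let $v$ be the optimal value in line 1. For $u\in X$ and $r=\|u-y\|$, the optimality condition gives
$$a(u)+\tfrac b2\|u-z\|^2\ge v+\tfrac b2r^2.$$
After a success, the new model is at least $a(u)+(\delta-2L_ir)_+$. Considering the cases $r\le\delta/(4L_i)$ and $r>\delta/(4L_i)$ shows that $v$ grows by at least the stated minimum. Its total growth cannot exceed $G$. □

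Once subproblem $i$ has produced a proof with some tolerance $\delta'$, we may take $G=\delta'+4L_iR$ in all later runs, since $f^i$ and $\check f^i$ are both $L_i$-Lipschitz.

## 3 A multirate algorithm for cutoff oracles

### 3.1 Defining new iterates

A *sweep* runs an artificial clock $t$ from $0$ to $1$ and visits subproblem $i$ at the times $1/s_i,2/s_i,\dots,1$. Each subproblem holds a vector $w^i$ that changes only when it is visited. The master point

$$x(t):=\arg\min_{x\in X}\ \sum_{i=1}^m b_i\|x-w^i(t)\|^2\tag{6}$$

is therefore piecewise constant, and the integrals below are finite sums.

> **Algorithm 2** Sweep
>
> **Input:** for each $i$, a vector $w_0^i$, an integer $s_i\ge1$ and numbers $b_i,\delta_i>0$.
>
> Set $w^i\leftarrow w_0^i$ for all $i$. Process the pairs $(i,k)$ with $1\le k\le s_i$ in order of increasing $k/s_i$, breaking ties arbitrarily:
>
> 1. Set $\bar x\leftarrow s_i\int_{(k-1)/s_i}^{k/s_i}x(t)\,dt$ and $z\leftarrow2\bar x-w^i$.
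> 2. Obtain $(y_k^i,\varphi_k^i)$ from Algorithm 1 with input $(i,z,b_i,\delta_i)$.
> 3. Set $w^i\leftarrow2y_k^i-z$.
>
> **Return** $\hat x=\int_0^1x(t)\,dt$, $\ \Phi_i=\frac1{s_i}\sum_k\varphi_k^i$ and $d^i=\hat x-\frac1{s_i}\sum_ky_k^i$.

The subproblems need not be evaluated at a common point. The vectors $d^i$ record their average disagreement with the master.

### 3.2 Optimality certificate and convergence result

The next inequality holds whatever the relation between the rates $s_i$.

**Proposition 3.1 (Optimality certificate).** *If every pair $(y_k^i,\varphi_k^i)$ satisfies (4), then for all $u\in X$,*
$$\sum_i\Phi_i+\sum_ib_is_i\|d^i\|^2+\sum_ib_i\langle d^i,u-w_0^i\rangle\le f(u).\tag{7}$$

*Proof.* Consider one visit to subproblem $i$, which changes $w$ into $w^+$. Since $w+z=2\bar x$ and $z+w^+=2y$,
$$\langle z-y,y-u\rangle+\langle w-\bar x,\bar x-u\rangle=\tfrac14\big(\|w-u\|^2-\|w^+-u\|^2\big).$$
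By (4), the first term is at least $(\varphi-f^i(u))/b_i$. The map $x\mapsto\langle w-x,x-u\rangle$ is concave, so the second term is at least
$$s_i\int_{(k-1)/s_i}^{k/s_i}\langle w^i(t)-x(t),x(t)-u\rangle\,dt.$$
Multiply by $b_i/s_i$ and sum over all visits. The integrals add up to
$$\int_0^1\sum_ib_i\langle w^i(t)-x(t),x(t)-u\rangle\,dt,$$
which is nonnegative by the optimality condition for (6). The right-hand sides telescope. As $w^+=w+2(y-\bar x)$, the final value of $w^i$ is $w_0^i-2s_id^i$. Hence
$$\sum_i\Phi_i-f(u)\le\sum_i\frac{b_i}{4s_i}\big(\|w_0^i-u\|^2-\|w_0^i-u-2s_id^i\|^2\big),$$
and expanding the squares gives (7). □

**Theorem 3.2.** *Let $S_i\ge1$ be integers and let $\theta\in(0,1]$. One sweep with $w_0^i=0$, $s_i=S_i$, $b_i=L_i/R$ and $\delta_i=\theta L_iR/S_i$ uses $S_i$ proofs for subproblem $i$. It yields numbers $\ell\le f^*\le f(\hat x)\le U$ with*
$$U-\ell\le(1+\theta)R\sum_{i=1}^m\frac{L_i}{S_i}.$$
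*After its first proof, subproblem $i$ has at most $160S_i^3/\theta^2$ successes.*

*Proof.* Define
$$U:=\sum_i\big(\Phi_i+\delta_i+L_i\|d^i\|\big),\qquad\ell:=\sum_i\big(\Phi_i+b_iS_i\|d^i\|^2-L_i\|d^i\|\big).$$
Convexity, the Lipschitz bound and (5) give $f(\hat x)\le U$. Inequality (7) and $b_i\|u\|\le L_i$ give $\ell\le f^*$. The bound on $U-\ell$ holds because $2L_ir-L_iS_ir^2/R\le L_iR/S_i$ for all real $r$. The last claim is Lemma 2.2 with $G=5L_iR$. □

**Remark 1.** In the scenario decomposition of [6], $f^i$ depends only on a block $x^i$. Let $X$ be the set of $x\in K^*$ with $\|x^i\|\le R_i$ for all $i$. Use $x^i$ in place of $x$ in everything that concerns subproblem $i$, minimize over the ball of radius $R_i$ in Algorithm 1, and replace $R$ by $R_i$ in $b_i$ and $\delta_i$. The same proof then gives the error $(1+\theta)\sum_iL_iR_i/S_i$ for any scenario tree.

### 3.3 Abandoning the last call

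Suppose now that all $L_i$ equal $L$ and that proofs for subproblem 1 are especially scarce. Choose integer rates with

$$s_1=1,\qquad\sum_{i\ge2}1/s_i\le1.\tag{8}$$

The only visit to subproblem 1 can then be the last one in the sweep. Proposition 3.1 needs only (4), so it remains valid if this visit is interrupted before its proof. As in [6], we interrupt when a running estimate exceeds a target. Interrupted sweeps move a common center $q$. Completed sweeps update vectors $\mu^i$ as in the method of multipliers [14].

> **Algorithm 3** Testing a target
>
> **Input:** a target $\gamma$, integers $N,B\ge1$ and rates satisfying (8).
>
> **Step 0: Initialization.** Set $\Delta=LR/\sqrt{NB}$, $\ b=(L/R)\sqrt{N/B}$, $\ q=0$ and $\mu^i=0$ for all $i$.
>
> **Step 1: Sweep.** Run Algorithm 2 with $w_0^i=q-\mu^i/b$, $\ b_i=b$ and $\delta_i=\Delta/(2s_i)$, visiting subproblem 1 last. In that visit, after each execution of line 1 of Algorithm 1, take $\Phi_1=\varphi$ and $d^1=\hat x-y$ and compute
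> $$\Theta:=\sum_i\big(\Phi_i+\langle\mu^i,d^i\rangle+\tfrac b2s_i\|d^i\|^2\big).$$
> If $\Theta>\gamma$, abandon the visit and declare the sweep *null*. If the visit ends with a proof, declare the sweep *serious*.
>
> **Step 2: Update.** After a null sweep, set $q\leftarrow q-\frac12\sum_id^i$. After a serious sweep, set $\mu^i\leftarrow\mu^i+bs_id^i$ for all $i$.
>
> **Step 3: Stopping test.** Stop if there have been $N$ null sweeps or $B$ serious sweeps. Otherwise, go to Step 1.

**Proposition 3.3.** *If Algorithm 3 stops with $N$ null sweeps, then $f^*\ge\gamma-\Delta$. If it stops with $B$ serious sweeps, the average $\tilde x$ of their points $\hat x$ satisfies $f(\tilde x)\le\gamma+2\Delta$.*

*Proof.* Let $d=\sum_id^i$. By (8) and the Cauchy–Schwarz inequality, $\|d\|^2\le2\sum_is_i\|d^i\|^2$. Substituting $w_0^i=q-\mu^i/b$ into (7) therefore gives, for $u\in X$,
$$\Theta-f(u)\le b\langle d,q-u\rangle-\tfrac b4\|d\|^2=b\big(\|q-u\|^2-\|q-\tfrac12d-u\|^2\big).$$
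The center $q$ changes only at null sweeps, where $\Theta>\gamma$. Summing over $N$ of them yields $\gamma-f(u)\le bR^2/N=\Delta$.

The vectors $\mu^i$ change only at serious sweeps. At such a sweep $\Theta\le\gamma$, and $\langle\mu^i,d^i\rangle+\frac b2s_i\|d^i\|^2$ equals the increase in $\|\mu^i\|^2/(2bs_i)$. Let $\bar\Phi_i$ be the average of $\Phi_i$ over the $B$ serious sweeps. In terms of the final vectors $\mu^i$,
$$\sum_i\bar\Phi_i\le\gamma-\sum_i\frac{\|\mu^i\|^2}{2bs_iB}.$$
All visits in these sweeps satisfy (5), and the average of their vectors $d^i$ is $\mu^i/(bs_iB)$. Convexity and the Lipschitz bound now give
$$f(\tilde x)\le\gamma+\sum_i\delta_i+\sum_i\frac{L\|\mu^i\|-\frac12\|\mu^i\|^2}{bs_iB}\le\gamma+\Delta+\frac{L^2}{bB}=\gamma+2\Delta,$$
where we used $\sum_i1/s_i\le2$. □

A search over targets turns this test into a method.

**Theorem 3.4.** *Suppose that all $L_i$ equal $L$, that (8) holds, and that $N\ge B\ge1$ are real numbers. There is a method with error at most $6LR/\sqrt{NB}$ that uses at most $6B+3\ln N$ proofs for subproblem 1 and at most $9Ns_i$ proofs for each subproblem $i\ge2$.*

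*Proof.* Begin with the sweep of Theorem 3.2, using $S_i=s_i$ and $\theta=1$. It gives $U-\ell\le4LR$. Let $J=\lceil\log_{3/2}N\rceil$ and $G_j=9(3/2)^jLR/\sqrt{NB}$, so that $U-\ell\le G_J$.

For $j=J,\dots,0$, run Algorithm 3 with the target $\ell+4G_j/9$ and the limits $\lceil(2/3)^jN\rceil$ and $\lceil(2/3)^jB\rceil$. In this run $\Delta\le G_j/9$. By Proposition 3.3, we may either raise $\ell$ by $G_j/3$, or accept $\tilde x$ as the new point with $U=\ell+2G_j/3$. In both cases $U-\ell\le G_{j-1}$ afterwards. The final gap is at most $G_{-1}=6LR/\sqrt{NB}$.

Subproblem 1 has a proof only in the initial sweep and in serious s, for a total of at most $3B+J+2$. There are at most $3N+3B+J+2$ sweeps altogether. The claims follow from $J+2\le3+3\ln N\le3N$. □

Throughout this method, $b\ge L/R$ and $\delta_i\ge LR/(4Ns_i)$. By Lemma 2.2, each visit after the initial sweep has $O(N^2s_i^2)$ successes.

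## 4 Lower bounds for deterministic methods

Assign a time $\tau_i>0$ to each proof for subproblem $i$, and let $T$ bound the total time. One could group subproblems with similar parameters and make each group hard on its own subspace. The groups would then have to share the radius $R$, and the bound would deteriorate with their number. We instead hide a single solution from all the subproblems at once, by laying it out along the time axis of the computation.

### 4.1 An inequality on the time axis

Fix a sequence of indices $i_1,\dots,i_k$ with $\sum_r\tau_{i_r}\le T$. Put $t_1=0$ and $t_{r+1}=t_r+\tau_{i_r}$, and call $t_r$ an *$i_r$-mark* for $r\le k$.

Let $\xi:\mathbb R\to\mathbb R$ be a right-continuous step function that is constant on $(-\infty,0)$ and on $[T,\infty)$. Let $\rho_i$ be its distance, in $L^2[-T,2T)$, from the step functions that jump only at $i$-marks. For $0<h\le T$, define
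$$D_h\xi(t):=\xi(t+h)-\xi(t),\qquad\omega(h):=\|D_h\xi\|/h.$$
Finally, let $D_h^i\xi(t)$ equal $D_h\xi(t)$ if $(t,t+h]$ contains no $i$-mark, and $0$ otherwise.

**Lemma 4.1.** *For $0<h\le T$:*

*(a) $\omega(h)\le\omega(h')$ whenever $h/h'$ is a positive integer;*

*(b) $|\xi(T)-\xi(-T)|\le\sqrt{2T}\,\omega(h)$;*

*(c) $\|D_h^i\xi\|\le2\rho_i$.*

*Proof.* Part (a) is the triangle inequality. The function $D_h\xi$ is supported in $[-h,T]$ and has integral $h(\xi(T)-\xi(-T))$, so (b) follows from the Cauchy–Schwarz inequality. For (c), let $\zeta$ attain the distance $\rho_i$. Wherever $D_h^i\xi(t)\ne0$, both $t$ and $t+h$ lie in $[-T,2T)$, and $D_h^i\xi(t)=D_h(\xi-\zeta)(t)$. □

Call subproblem $i$ *dominated* if some $j\ne i$ has $L_j\ge L_i$ and $\tau_j\ge\tau_i$. For a nonempty set $I$ of dominated indices, put

$$\kappa_i=\sqrt{\tau_iL_i},\qquad\nu_i=\sqrt{\tau_i/L_i},\qquad\kappa=\sum_{i\in I}\kappa_i,\qquad H=\kappa\max_{i\in I}\nu_i.\tag{9}$$

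Note that $\kappa_i\nu_i=\tau_i$ and $\kappa_i/\nu_i=L_i$. The next lemma is the main step of the lower bound. Its constant depends neither on $m$ nor on the order of the marks.

**Lemma 4.2.** *If $T\ge H$, there is $h\in(0,H]$ with $\kappa^2\omega(h)\le2^{17}\sum_{i=1}^mL_i\rho_i$.*

*Proof.* We split $I$ into batches, and use each batch to bound $\omega$ at one scale in terms of $\omega$ at a smaller scale.

*Batches.* List $I$ in order of nonincreasing $\nu_i$. At step $j=1,2,\dots$, let $A_j$ be the sum of the $\kappa_i$ over the indices remaining in the list, so that $A_1=\kappa$.

- If some remaining index $i_*$ has $\kappa_{i_*}>A_j/128$, set $J=j$ and stop.
- Otherwise, remove the shortest initial segment $I_j$ whose sum $\alpha_j:=\sum_{i\in I_j}\kappa_i$ is at least $A_j/4$.

In the second case $\alpha_j\le A_j/2$, and hence $A_{j+1}\ge A_j/2>0$. The list never becomes empty, so the process ends in the first case.

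For $i\in I_j$, let $h_i$ be the largest integer power of two not exceeding $A_j\nu_i/128$, and put $H_j=\max_{i\in I_j}h_i$. Let $H_J$ be the largest integer power of two not exceeding $A_J\nu_{i_*}/128$. Then $H_1\le H$, and $H_j\ge h_i\ge H_{j+1}$ for $i\in I_j$.

*One batch.* Fix $j<J$. The weights $\lambda_i=\kappa_i/\alpha_j$, $i\in I_j$, sum to one and satisfy

$$\lambda_i\le\frac1{32},\qquad\lambda_ih_i\le\frac{\tau_i}{32},\qquad\frac{\lambda_i}{h_i}\le\frac{2^{10}L_i}{A_j^2}.\tag{10}$$

Let $n_i(t)$ count the $i$-marks in the window $(t,t+H_j]$. Apart from the last mark in the window, each $i$-mark is followed by an interval of length $\tau_i$ inside the window, and these intervals are disjoint. Applying the second bound of (10) to these marks, and the first bound to the last mark, gives

$$\sum_{i\in I_j}\lambda_ih_in_i(t)\le\frac{H_j}{32}+\frac{H_j}{32}=\frac{H_j}{16}.\tag{11}$$

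For each $i\in I_j$, cut the window into pieces of length $h_i$. At most $n_i(t)$ of them contain an $i$-mark, and we cut those further into pieces of length $H_{j+1}$. With $Q=H_j/H_{j+1}$, this gives

$$D_{H_j}\xi(t)=\sum_{l=0}^{H_j/h_i-1}D_{h_i}^i\xi(t+lh_i)+\sum_{l=0}^{Q-1}\chi_{il}(t)\,D_{H_{j+1}}\xi(t+lH_{j+1}),$$

where $\chi_{il}(t)\in\{0,1\}$ and $H_{j+1}\sum_l\chi_{il}(t)\le h_in_i(t)$.

Average these identities with the weights $\lambda_i$. By Lemma 4.1(c), the average of the first sums has norm at most $2H_j\sum_i\lambda_i\rho_i/h_i$. In the average of the second sums, the coefficients $\chi_l=\sum_i\lambda_i\chi_{il}$ lie in $[0,1]$, so (11) gives $\sum_l\chi_l(t)^2\le Q/16$. By the Cauchy–Schwarz inequality, the squared norm of this part is at most
$$\frac Q{16}\cdot Q\,H_{j+1}^2\,\omega(H_{j+1})^2=\frac{H_j^2}{16}\,\omega(H_{j+1})^2.$$
Consequently
$$\omega(H_j)\le2\sum_{i\in I_j}\frac{\lambda_i\rho_i}{h_i}+\frac14\,\omega(H_{j+1}).$$
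Using (10) and $A_j\le2A_{j+1}$, we obtain

$$A_j^2\,\omega(H_j)\le2^{11}\sum_{i\in I_j}L_i\rho_i+A_{j+1}^2\,\omega(H_{j+1}).\tag{12}$$

*The last scale.* Let $j_*\ne i_*$ dominate $i_*$. Since $H_J<\kappa_{i_*}\nu_{i_*}=\tau_{i_*}\le\tau_{j_*}$, no window of length $H_J$ contains both an $i_*$-mark and a $j_*$-mark. Lemma 4.1(c) therefore gives $\omega(H_J)\le2(\rho_{i_*}+\rho_{j_*})/H_J$. Moreover,
$$A_J^2/H_J\le256A_J/\nu_{i_*}\le2^{15}L_{i_*}\le2^{15}L_{j_*}.$$
Hence $A_J^2\,\omega(H_J)\le2^{16}\sum_iL_i\rho_i$. Adding the inequalities (12) proves the lemma with $h=H_1$. □

A single very slow subproblem is not dominated and has to be treated separately. Whenever all $L_i$ equal $L$, we number the subproblems so that $\tau_1\ge\dots\ge\tau_m$ and write
$$V:=\sum_{i\ge2}\sqrt{\tau_i}.$$
For $I=\{2,\dots,m\}$, we then have $\kappa^2=LV^2$ and $H=V\sqrt{\tau_2}\le V^2$.

**Corollary 4.3.** *We have*
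$$M\,|\xi(T)-\xi(-T)|\le2^{18}\sqrt T\sum_{i=1}^mL_i\rho_i\qquad\text{and}\qquad M\le T\sum_{i=1}^mL_i\tag{13}$$
*in each of the following cases:*

*(a) $T\ge H$ and $M=\kappa^2$, with the notation (9);*

*(b) all $L_i$ equal $L$, $\ V^2\le\tau_1\le T$, and $M=LV\sqrt{\tau_1}$.*

*Proof.* In case (a), the first inequality follows from Lemmas 4.1(b) and 4.2. The second follows from $\kappa=\sum_{i\in I}L_i\nu_i\le(H/\kappa)\sum_iL_i$.

In case (b), the second inequality holds because $M\le L\tau_1$. For the first, write $\rho=\sum_i\rho_i$. Apply Lemma 4.2 with $I=\{2,\dots,m\}$, and replace its $h$ by an integer multiple in $[V^2/2,V^2]$. By Lemma 4.1(a), this new $h$ satisfies $\|D_h\xi\|\le2^{17}\rho$.

Let $\zeta$ attain the distance $\rho_1$, and extend it to $\mathbb R$ without further jumps. Then $\|D_h\zeta\|\le(2^{17}+2)\rho$. For every $t$, the sum
$$\zeta(T)-\zeta(-T)=\sum_{l\in\mathbb Z}D_h\zeta(t+lh)$$
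has at most $T/\tau_1$ nonzero terms, since this bounds the number of $1$-marks. Applying the Cauchy–Schwarz inequality and integrating over $t\in[0,h)$ gives
$$|\zeta(T)-\zeta(-T)|\le\sqrt{\frac T{\tau_1h}}\;\|D_h\zeta\|\le\frac{\sqrt{2T}}{V\sqrt{\tau_1}}\,(2^{17}+2)\rho.$$
Both $\xi$ and $\zeta$ are constant on $[-T,0)$ and on $[T,2T)$, so they differ by at most $\rho_1/\sqrt T$ on each of these intervals. The result follows from $T\ge V\sqrt{\tau_1}$ and $\sqrt2\,(2^{17}+2)+2\le2^{18}$. □

### 4.2 A resisting oracle

**Theorem 4.4.** *Let $T$ and $M$ be as in either case of Corollary 4.3, and let $K=\{0\}$ and $n\ge2\bar k+3$. Consider a method that always uses at most $\bar k$ proofs, of total time at most $T$. There are an instance with finite sets $P^i$ and a sequence of valid replies for which $f^*=\min_{\mathbb R^n}f=0$ and*
$$f(\hat x)\ge2^{-20}\,\frac{MR}T.$$

*Proof.* *Construction.* We build adjacent intervals $C_0=[-T,0),C_1,\dots$, together with orthonormal vectors $e_0,e_1,\dots$ and marks. Initially only $C_0$ and $e_0$ exist. To each $x\in\mathbb R^n$ we associate the step function $\xi_x$ that equals $\langle e_r,x\rangle/\sqrt{|C_r|}$ on $C_r$.

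Let $\rho_i(x)$ be the $L^2$ distance, over the intervals built so far, from $\xi_x$ to the step functions that jump only at $i$-marks. This is a seminorm bounded by $\|x\|$. The *current functions* are

$$F^i(x):=\frac{L_i}2\Big(\rho_i(x)+\beta\big(R/\sqrt3-\langle e_0,x\rangle\big)_+\Big),\qquad\beta:=\frac{M}{2^{18}\,T\sum_jL_j}.\tag{14}$$

By (13), $\beta\le1$. Thus $F^i$ is convex and $L_i$-Lipschitz, and it is the maximum of a compact family of affine functions.

We answer a call $(x,\gamma)$ to oracle $i$ with an exact linearization of the current $F^i$ at $x$.

- If $F^i(x)>\gamma$, we report a success and change nothing.
- Otherwise, we report a proof. We put an $i$-mark at the right end of the last interval and append a new interval of length $\tau_i$. Its vector is chosen orthogonal to all earlier vectors and to all points at which a proof has been reported, including $x$.

*Consistency.* A mark at the right end does not affect any $\rho_j$, and appending an interval cannot decrease any $\rho_j$. Hence every linearization that was returned remains a minorant. After a proof for subproblem $i$ at $x$, the function $\xi_x$ vanishes beyond the new $i$-mark, so $\rho_i(x)$ never changes again. Every reported proof therefore remains correct.

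It follows that the replies are at all times valid for the current functions, and so the method respects both of its limits. The functions stay fixed after the last proof, so the method stops. Suppose that it returns $\hat x$ after $k\le\bar k$ proofs.

We append one last interval, reaching to $2T$, without adding a mark. Its vector is chosen orthogonal to the $k+1$ earlier vectors, to the $k$ proof points and to $\hat x$. This is possible because $n\ge2k+3$, and it preserves consistency.

*The error.* The intervals now cover $[-T,2T)$, and the last one contains $[T,2T)$. The vector $u=R\sum_r\sqrt{|C_r|/(3T)}\,e_r$ has norm $R$. Its function $\xi_u$ is constant and $\langle e_0,u\rangle=R/\sqrt3$, so $F^i(u)=0$ for all $i$.

Put $a=\langle e_0,\hat x\rangle$. Then $\xi_{\hat x}(-T)=a/\sqrt T$ and $\xi_{\hat x}(T)=0$, and (13) gives
$$\sum_iF^i(\hat x)\ge\frac M{2^{19}T}\Big(|a|+(R/\sqrt3-a)_+\Big)\ge2^{-20}\,\frac{MR}T.$$

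Finally, let $P^i$ index the following finitely many affine functions: the replies of oracle $i$, the zero function, and an exact linearization of the final $F^i$ at $\hat x$. Their maximum $f^i$ satisfies $0\le f^i\le F^i$. It agrees with $F^i$ at $\hat x$ and at the proof points of subproblem $i$, so this instance has all the stated properties. □

**Remark 2.** With the functions (14) in place of their polyhedral minorants, the bound also applies to methods that may request exact proximal points of $f^i$, each charged as a proof. Treat the argument $x$ of such a request as a proof point. The proximal point of the current $F^i$ lies in the span of $x$ and the existing vectors $e_r$. Later versions of $F^i$ are unchanged on this span and are no smaller elsewhere, so the reply stays correct. Theorem 4.4 thus extends the deterministic bound of [16] to unequal costs and unlimited free successes.

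## 5 Optimal allocation of proofs

Let $E(S_1,\dots,S_m)$ be the infimum of the errors that can be guaranteed, for every dimension and every cone, with at most $S_i$ proofs for subproblem $i$.

**Theorem 5.1.** *Suppose that all $L_i$ equal $L$. Let $1\le S_1\le\dots\le S_m$ be integers, and put $Z=\sum_{i<j}1/(S_iS_j)$. Then*
$$E(S_1,\dots,S_m)\ge2^{-22}LR\sqrt Z,$$
*and this bound already holds in dimension $2\sum_iS_i+3$. If $S_1\ge6\ln S_2$, then also*
$$E(S_1,\dots,S_m)\le89\,LR\sqrt Z.$$

*Proof.* Let $\sigma=\sum_{i\ge2}1/S_i$.

For the lower bound, assign the times $\tau_1=\sigma/S_1$ and $\tau_i=S_i^{-2}$ for $i\ge2$. They are nonincreasing, $V=\sigma$, and the total time is at most $T=2\sigma$. Since $T\ge\max\{\tau_1,V\sqrt{\tau_2}\}$, Theorem 4.4 applies with $M=LV\max\{V,\sqrt{\tau_1}\}$. The error is therefore at least
$$2^{-21}LR\max\{\sigma,\sqrt{\sigma/S_1}\}.$$
The claim follows because $Z\le\sigma^2+\sigma/S_1$ by Lemma 2.1.

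For the upper bound, suppose first that $\sigma S_1\ge1/2$. Then $(\sigma+1/S_1)^2\le3\sigma(\sigma+1/S_1)\le6Z$, and Theorem 3.2 with $\theta=1$ suffices.

Now suppose that $\sigma S_1<1/2$. Then $S_2>2S_1$, so the hypothesis gives $S_1\ge6\ln(2S_1)$, which forces $S_1\ge12$. Apply Theorem 3.4 with
$$B=S_1/12,\qquad N=1/(18\sigma),\qquad s_i=\lceil\sigma S_i\rceil\le2\sigma S_i\quad(i\ge2).$$
These choices satisfy (8) and $1\le B\le N\le S_2$. Hence $6B+3\ln N\le S_1$, and $9Ns_i\le S_i$ for $i\ge2$. The error is at most $6LR\sqrt{216\,\sigma/S_1}\le89\,LR\sqrt Z$. □

Next, let $T(\varepsilon)$ be the infimum of the total proof times with which error $\varepsilon$ can be guaranteed, again for every dimension and cone. A method may now divide its time among the subproblems adaptively.

**Theorem 5.2.** *Fix $R$ and the numbers $L_i,\tau_i$. The following hold for all sufficiently small $\varepsilon>0$.*

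*(a) If $I$ is the set of dominated subproblems, then*
$$2^{-20}\,\frac R\varepsilon\Big(\sum_{i\in I}\sqrt{\tau_iL_i}\Big)^2\le T(\varepsilon)\le3\,\frac R\varepsilon\Big(\sum_{i=1}^m\sqrt{\tau_iL_i}\Big)^2.$$
*The two sides have the same order whenever $I$ carries a fixed fraction of the last sum.*

*(b) If all $L_i$ equal $L$, then*
$$2^{-21}\,\frac{LR}\varepsilon\sum_{i<j}\sqrt{\tau_i\tau_j}\le T(\varepsilon)\le145\,\frac{LR}\varepsilon\sum_{i<j}\sqrt{\tau_i\tau_j}.$$

*Proof.* A bound on the total time may always be increased. Theorem 4.4 therefore gives
$$\max\{T(\varepsilon),H,\tau_1\}\ge2^{-20}MR/\varepsilon,$$
and for small $\varepsilon$ the maximum must be $T(\varepsilon)$. In (a), we take $M=\kappa^2$; there is nothing to prove if $I$ is empty. In (b), we take $M=LV\max\{V,\sqrt{\tau_1}\}$, which is at least $\frac L2\sum_{i<j}\sqrt{\tau_i\tau_j}$ by Lemma 2.1.

For the upper bound in (a), let $A=\sum_i\sqrt{\tau_iL_i}$ and apply Theorem 3.2 with $\theta=1$ and
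$$S_i=\Big\lceil\frac{2RA}\varepsilon\sqrt{L_i/\tau_i}\Big\rceil.\tag{15}$$
The error is at most $\varepsilon$, and the time is at most $2RA^2/\varepsilon+\sum_i\tau_i$.

This also settles (b) when $\sqrt{\tau_1}\le V$, since Lemma 2.1 then gives $A^2\le4L\sum_{i<j}\sqrt{\tau_i\tau_j}$. When $\sqrt{\tau_1}>V$, apply Theorem 3.4 with
$$s_i=\lceil V/\sqrt{\tau_i}\rceil\quad(i\ge2),\qquad B=\frac{6LR}\varepsilon\cdot\frac V{\sqrt{\tau_1}},\qquad N=\frac{6LR}\varepsilon\cdot\frac{\sqrt{\tau_1}}V.$$
Condition (8) holds, $N\ge B\ge1$ for small $\varepsilon$, and $\sum_{i\ge2}\tau_is_i\le2V^2$. The error is at most $\varepsilon$, and the time is at most
$$144\,\frac{LR}\varepsilon\,V\sqrt{\tau_1}+3\tau_1\ln N.$$
Since $V\sqrt{\tau_1}\le\sum_{i<j}\sqrt{\tau_i\tau_j}$, the claim follows for small $\varepsilon$. □

As an example, let all $L_i$ equal $L$, let one subproblem have proof time $\tau\ge m^2$, and let the others have proof time $1$. The three strategies then have the following orders of proof time:

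| Strategy | Proof time |
|---|---|
| Equal rates | $m\tau\,LR/\varepsilon$ |
| Rates (15) | $\tau\,LR/\varepsilon$ |
| Slow subproblem last, with abandonment | $m\sqrt\tau\,LR/\varepsilon$ |

By Theorem 5.2(b), no deterministic method improves on the last order.

## 6 Conclusions

For subproblems with a common Lipschitz bound, we have determined the order of the optimal deterministic guarantee in unrestricted dimension. This covers the total proof time for small $\varepsilon$, and individual proof budgets with $S_1\ge6\ln S_2$. In this cost model, the results answer the selection question raised in [6]. Subproblem $i$ should be visited at a rate proportional to $\sqrt{L_i/\tau_i}$. If one subproblem is so slow that $\sqrt{\tau_1}>\sum_{i\ge2}\sqrt{\tau_i}$, it should be called last, and that call should be abandoned as soon as the target is exceeded.

The lower bounds concern the general problem (1), with one subproblem per call. They do not cover randomized methods, which can do better for large $m$ in the proximal model [16]. For unequal Lipschitz bounds, the contribution of the undominated subproblems remains to be determined. We have also not tried to minimize the number of successes, and the methods have not been tested numerically.
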